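\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\kb}{\bar\kappa}
\newcommand{\ub}{\bar u}
\newcommand{\tp}{\tilde\pi}
\DeclareMathOperator{\lip}{LiPr}
\DeclareMathOperator{\sht}{ShTu}
\DeclareMathOperator{\wet}{WeTu}
\DeclareMathOperator{\esr}{ESR}
\DeclareMathOperator{\ce}{CE}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tc}{tc}

\begin{document}

\title{Transaction Costs, Diversification,\\ and the Liquidity Premium in Large Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor with constant relative risk aversion and a long horizon trades $N$ stocks at proportional costs, in a factor model with constant coefficients. For a fully invested, long-only portfolio of stocks with equal factor loadings and comparable spreads and volatilities, we find explicit formulas for welfare, a nearly optimal policy, and its trading volume. If average weights are $O(1/N)$, the relative error is $O((\ve+1/N)^{1/3})$ for small spreads $\ve$ and large $N$, whatever the size of $\ve N$. In this limit, and for identical stocks, the ratio of the liquidity premium to spread times turnover is no longer the constant $3/4$ known for one asset. It is a universal function of turnover per unit of idiosyncratic variance, with values between $3/4$ and $1/2$. For fixed spreads we allow arbitrary loadings, a safe asset, leverage, and short sales. If enough stocks have loadings near the (nonzero) frictionless optimal exposure, the extra return that offsets transaction costs is asymptotically the logarithmic spread, times idiosyncratic variance, divided by $2\log N$.
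\end{abstract}

\section{Introduction}

Without frictions, diversification is free. An investor who divides her wealth equally among $N$ similar stocks keeps only a fraction $1/N$ of their idiosyncratic variance \citep{markowitz}, and in a large market such risk earns no premium \citep{ross}. But a diversified portfolio does not stay diversified. Left alone, it drifts into the few stocks that have done best,\footnote{See \citet{forsyth} for simulations.} and the trades that prevent this are costly.

This paper computes that cost. The starting point is the work of \citet*{ggms}, who solve the long-run model of \citet{dumas} with one risky asset and a small spread $\ve$. They find that the liquidity premium and share turnover satisfy
\begin{equation}\label{eq:34}
\lip\approx\tfrac34\,\ve\sht,
\end{equation}
and they apply this relation to data that aggregate thousands of stocks. This raises two questions. With one asset, an investor who holds only equities never trades, so both sides of \eqref{eq:34} vanish. What does she pay when the index is replaced by its constituents? Moreover, many stocks bring a second small parameter, the typical weight $1/N$, which competes with the spread. What happens when $\ve N$ is not small? A spread of $1\%$ and $5000$ stocks give $\ve N=50$.

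We obtain three sets of results. First, we solve the problem of a fully invested, long-only investor, up to an error that is controlled uniformly in $N$. The stocks share their factor loadings. Their expected returns are arbitrary, and their spreads and idiosyncratic volatilities may differ by bounded factors. Each stock receives an explicit trading band, and the bands interact through a single number. The relative error is at most a constant times the cube root of an explicit concentration index, provided that this index is small.

Second, for many identical stocks and small spreads, \eqref{eq:34} becomes
\begin{equation}\label{eq:theta}
\lip\approx\Theta\Big(\frac{\nu^2}{2\sht}\Big)\,\ve\sht,
\qquad
\Theta(\omega)=\frac12+\frac{\sinh^2\omega-\omega^2}{4\sinh\omega\,(\omega\cosh\omega-\sinh\omega)},
\end{equation}
where $\nu$ is the idiosyncratic volatility. Neither risk aversion nor the number of stocks appears. The factor $\Theta$ tends to $3/4$ if $\ve N\to0$. If $\ve N\to\infty$ it tends to $1/2$, which gives the amortized spread of \citet{amihud}, now with an endogenous holding period. For risk aversion at least one, all nearly optimal strategies have the same turnover, and spread wealth uniformly over logarithmic weights, which is a form of Zipf's law. These two properties hold on average under the myopic probability, which is the physical one for logarithmic utility.

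Third, we keep the spreads fixed and let $N$ grow, with arbitrary loadings, a safe asset, leverage, and short sales. Suppose that the frictionless optimal factor exposure is not zero, and that $N^{1-o(1)}$ stocks have loadings close enough to it. Then transaction costs are offset, at the leading order, if each stock $i$ earns the extra return
\begin{equation}\label{eq:p}
p_i=\frac{\nu_i^2}{2\log N}\,\log\frac1{1-\ve_i}.
\end{equation}
This premium is linear in the logarithmic spread, and it does not depend on risk aversion.

Earlier work on several risky assets mostly keeps their number fixed. \citet*{akian} characterize the growth rate by a variational inequality, and a recent preprint \citep{twostocks} constructs the long-run policy for two stocks. \citet*{pst} reduce the expansion for small costs to a corrector equation, which has no explicit solution in general. \citet{kmk17} argue formally that the balance behind \eqref{eq:34} holds for general continuous dynamics of one asset. With exponential utility and independent assets, the problem separates exactly \citep{liu,gmk}, and our bands are the analogues for small expected returns of those in the latter paper. This separation fails for power utility, and under full investment. \citet*{epb} propose a mean-field reduction for a different model, with return predictors and position limits, and conjecture that it is exact for large portfolios. \citet*{klein} study asymptotic arbitrage in large markets with small costs. We are not aware of earlier results for power utility that identify the welfare loss uniformly in $\ve N$, or of the formulas \eqref{eq:theta} and \eqref{eq:p}.

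The proofs rest on two constructions. Upper bounds come from a shadow wealth, defined implicitly by a sum of one-dimensional functions, like the aggregator of \citet{kimball}. Its gradient gives prices inside all the spreads at once, in the spirit of \citet{kmk10}. Lower bounds for small spreads come from rescaling a portfolio of independent positions, whose purchases and sales nearly cancel. We evaluate it under the myopic probability of \citet{gr}, with a dimension-free Poincar\'e inequality. Three further ingredients are known from other contexts. \citet{leland} approximates portfolio weights by geometric Brownian motions. A reflected geometric Brownian motion generates Zipf's law \citep{gabaix}. Finally, the horizon $2\log N/\nu^2$ behind \eqref{eq:p} is the critical point of the random energy model \citep*{derrida,bbm}.

Section 2 describes the model and states the main results, and Section 3 discusses their implications. Section 4 derives the formulas informally, and Section 5 concludes. The appendix contains the proofs.

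\section{Model and Main Results}

The market has a safe asset $S^0_t=e^{rt}$ and $N$ stocks with ask prices
\[
dS^i_t/S^i_t=(r+b_i\cdot\theta+\alpha_i)\,dt+b_i\cdot dB_t+\nu_i\,dW^i_t .
\]
Here $Z=(B,W^1,\dots,W^N)$ is a standard Brownian motion in $\mathbb R^{K+N}$.\footnote{The filtration satisfies the usual conditions. We take $\mathcal F_0$ atomless, so that initial weights can be drawn at random.} The vector $\theta\in\mathbb R^K$ contains the Sharpe ratios of the $K$ factors. Stock $i$ has loadings $b_i\in\mathbb R^K$, abnormal return $\alpha_i$, and idiosyncratic volatility $\nu_i>0$. Its bid price is $(1-\ve_i)S^i_t$, where $\ve_i\in(0,1)$, and $\kappa_i=-\log(1-\ve_i)$ is its \emph{logarithmic spread}.

A \emph{strategy} $\varphi=(\varphi^0,\dots,\varphi^N)$ gives the units held in each asset. It is adapted, right-continuous, and of finite variation, starts from $\varphi_{0-}=(1,0,\dots,0)$, and satisfies
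\begin{equation}\label{eq:sf}
S^0_t\,d\varphi^0_t=\sum_{i=1}^N\big((1-\ve_i)S^i_t\,d\varphi^{i\downarrow}_t-S^i_t\,d\varphi^{i\uparrow}_t\big),
\end{equation}
where $\varphi^i=\varphi^{i\uparrow}-\varphi^{i\downarrow}$ is the Jordan decomposition. We write $\|\varphi^i\|=\varphi^{i\uparrow}+\varphi^{i\downarrow}$. For relative risk aversion $\gamma>0$, the certainty equivalent of a payoff is $\ce(\Xi)=E[\Xi^{1-\gamma}]^{1/(1-\gamma)}$, read as $\exp E[\log\Xi]$ if $\gamma=1$.

\begin{definition}
A strategy is \emph{admissible} if its liquidation value
\[
\Xi_t=\varphi^0_tS^0_t+\sum_{i=1}^N\big((1-\ve_i)(\varphi^i_t)^+-(\varphi^i_t)^-\big)S^i_t
\]
is nonnegative at all times. It is \emph{fully invested} if $\varphi^0_t=0$ and $\varphi^i_t\ge0$ for all $i$ and $t\ge0$. Its \emph{equivalent safe rate} is
\[
\esr(\varphi)=\liminf_{T\to\infty}\esr_T(\varphi),\qquad\text{where}\quad\esr_T(\varphi)=\frac1T\log\ce(\Xi_T).
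\]
The suprema over admissible and over fully invested strategies are denoted by $\esr^a$ and $\esr^f$.
\end{definition}

A fully invested strategy has wealth $Y_t=\sum_i\varphi^i_tS^i_t$ and weights $\pi^i_t=\varphi^i_tS^i_t/Y_t$, both at ask prices. Its turnover in stock $i$ and its total turnover are
\[
\wet_i=\lim_{T\to\infty}\frac1T\int_0^T\frac{S^i_t\,d\|\varphi^i\|_t}{Y_t},\qquad\sht=\sum_i\wet_i .
\]
A frictionless portfolio with factor exposure $b$, no abnormal return, and no idiosyncratic risk would have the equivalent safe rate
\[
R(b)=r+b\cdot\theta-\frac\gamma2|b|^2,\qquad\text{which is maximal at } b_*=\theta/\gamma .
\]

The solution is expressed through the following quantities. Given a \emph{hurdle rate} $\rho$, set $a_i=\alpha_i-\rho$, and call stock $i$ \emph{active} if $a_i>0$. For an active stock, define the \emph{width} $\omega_i>0$ and the \emph{gap} $\lambda_i$ by
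\begin{equation}\label{eq:gap}
\omega_i-\tanh\omega_i=\frac{\kappa_i\nu_i^2}{4a_i},\qquad\lambda_i=a_i\tanh\omega_i,
\end{equation}
and put
\begin{equation}\label{eq:band}
l_i=\frac{a_i-\lambda_i}{\gamma\nu_i^2},\quad
u_i=\frac{a_i+\lambda_i}{\gamma\nu_i^2},\quad
m_i=\frac{a_i}{\gamma\nu_i^2}\,\frac{2\omega_i}{\sinh2\omega_i},\quad
\tau_i=\frac{\nu_i^2m_i}{4\omega_i},\quad
g_i=\frac{a_i^2-\lambda_i^2}{2\gamma\nu_i^2}.
\end{equation}
These will be the buy and sell boundaries, the average weight, the rate of sales, and the contribution to welfare. For inactive stocks they are set to zero, as is $\lambda_i$. Each $m_i$ increases continuously and strictly from $0$ to $\infty$ as $a_i$ does. Hence there is exactly one $\rho$ with
\begin{equation}\label{eq:budget}
\sum_im_i=1,
\end{equation}
and we use this value. Finally, with $\kb=\max_i\kappa_i$ and $\ub=\max_iu_i$, let
\[
\beta=\rho+\sum_ig_i,\qquad\Lambda=\sum_i\kappa_i\tau_i,\qquad
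\delta=\frac{\kb\,\ub+\kb^{2/3}\ub^{4/3}}{\Lambda}.
\]
The \emph{concentration index} $\delta$ compares the rate of costs that the largest position can generate with the total rate $\Lambda$.

\begin{theorem}\label{th:main}
Suppose that all stocks have the same loadings $b$, and that $1/M\le\nu_i\le M$ and $\kappa_i\le M\kappa_j$ for all $i,j$. There are constants $\delta_0,C>0$, depending only on $\gamma$ and $M$, such that the following holds if $\delta\le\delta_0$.
\begin{enumerate}[i)]
\item \emph{(Equivalent Safe Rate)}
\[
\big|\esr^f-R(b)-\beta\big|\le C\delta^{1/3}\Lambda .
\]
\item \emph{(Liquidity Premium)}\\
The expected return that a fully invested investor would give up on every stock to trade without costs is
\[
\lip=R(b)+\max_{\pi\ge0,\ \sum\pi_i=1}\sum_i\Big(\alpha_i\pi_i-\frac\gamma2\nu_i^2\pi_i^2\Big)-\esr^f .
\]
It satisfies $\lip\ge\Lambda/2$. Thus i) determines it with relative error at most $2C\delta^{1/3}$.
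\item \emph{(Trading Policy)}\\
The rate in i) is attained, with the same error, by a fully invested strategy $\varphi^*$. It holds the active stocks with weights proportional to the one-dimensional diffusions $X_i$ in \eqref{eq:ups}. Each $X_i$ stays in $(r_il_i,r_iu_i)$, where $|r_i-1|\le C\delta^{1/3}\tanh\omega_i$. It follows $dX_i=\nu_iX_i\,dW^i$, except within logarithmic distance $\delta^{1/3}\tanh\omega_i$ of the endpoints.
\item \emph{(Trading Volume)}\\
The long-run average weights $\bar\pi_i$ and the turnover of $\varphi^*$ exist almost surely, and
\[
\sum_i|\bar\pi_i-m_i|\le C\delta^{1/2},\qquad\sum_i\kappa_i\,|\wet_i-2\tau_i|\le C\delta^{1/3}\Lambda .
\]
\item \emph{(Finite Horizons)}\\
For every $T>0$ and every fully invested strategy $\varphi$,
\[
\esr_T(\varphi)\le R(b)+\beta+C\delta\Lambda,\qquad
\esr_T(\varphi^*)\ge R(b)+\beta-C\delta^{1/3}\Lambda-\kb/T .
\]
\end{enumerate}
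Moreover, whatever the value of $\delta$, the bound $\max_im_i\le M/N$ implies $\delta\le C(\kb+1/N)$.
\end{theorem}

We call the stocks \emph{identical} if $b_i=b$, $\nu_i=\nu$, $\ve_i=\ve$, and $\alpha_i=0$. Then $m_i=1/N$, and the common width $\omega$ is the unique positive root of
\begin{equation}\label{eq:Psi}
\Psi(\omega):=2\sinh(2\omega)\Big(1-\frac{\tanh\omega}{\omega}\Big)=\frac{\kappa N}{\gamma}.
\end{equation}

\begin{theorem}\label{th:sym}
Consider a fully invested investor and identical stocks, with $\gamma$ and $\nu$ fixed.
\begin{enumerate}[i)]
\item \emph{(Small Spreads)}\\
As $\ve\to0$ and $N\to\infty$, at any relative speed, the liquidity premium and the turnover of $\varphi^*$ are
\[
\lip=\Theta(\omega)\frac{\kappa\nu^2}{2\omega}\Big(1+O\big((\ve+\tfrac1N)^{1/3}\big)\Big),\qquad
\sht=\frac{\nu^2}{2\omega}\Big(1+O\big((\ve+\tfrac1N)^{1/3}\big)\Big).
\]
In particular, the ratio of the two sides of \eqref{eq:theta} tends to one.
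\item \emph{(All Spreads)}\\
As $N\to\infty$, $\lip\sim\Theta(\omega)\kappa\nu^2/(2\omega)$ uniformly in $\ve\in(0,\ve_0]$, for every $\ve_0<1$.
\item \emph{(Asymptotics)}\\
Consequently, as $N\to\infty$ with $\ve\le\ve_0$,
\[
\lip\sim\frac{\gamma\nu^2}{2N}\Big(\frac{3\ve N}{4\gamma}\Big)^{2/3}\ \text{ if }\ve N\to0,
\qquad
\lip\sim\frac{\kappa\nu^2}{2\log(\ve N)}\ \text{ if }\ve N\to\infty .
\]
\end{enumerate}
\end{theorem}

For fixed spreads, the last formula needs neither equal loadings nor full investment. Consider a sequence of markets indexed by $N$. Call sets of stocks $I_N$ \emph{ample} if
\[
\log|I_N|\sim\log N\qquad\text{and}\qquad\max_{i\in I_N}|b_i-b_*|=o\big((\log N)^{-1/2}\big).
\]
For example, if the loadings are drawn independently from a density that is bounded away from zero near $b_*$, then the stocks with $|b_i-b_*|\le1/\log N$ are almost surely ample.

\begin{theorem}\label{th:apt}
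Fix $\gamma$, $r$, $K$, and $\theta\ne0$. Let the $\ve_i$ and $\nu_i$ lie in fixed compact subsets of $(0,1)$ and $(0,\infty)$, let the loadings be arbitrary, and define $p_i$ by \eqref{eq:p}. Then, as $N\to\infty$:
\begin{enumerate}[i)]
\item \emph{(Upper Bound)}\\
If $|\alpha_i-\rho_N|\le\vartheta p_i$ for all $i$, with a fixed $\vartheta\in(0,1)$ and numbers $\rho_N=O(1/\log N)$, then
\[
\esr^a\le R(b_*)+\rho_N+O\big((\log N)^{-2}\big).
\]
\item \emph{(Lower Bound)}\\
If the sets $I_N$ are ample, then
\[
\esr^a\ge\esr^f\ge R(b_*)+\min_{i\in I_N}(\alpha_i-p_i)-o(1/\log N).
\]
\item \emph{(Liquidity Premium)}\\
Suppose that ample sets exist. If $\alpha_i=p_i$ for all $i$, then $\esr^a=R(b_*)+o(1/\log N)$. If $\alpha_i=0$, $\ve_i=\ve$, and $\nu_i=\nu$ for all $i$, then
\[
\esr^a=r+\frac{|\theta|^2}{2\gamma}-(1+o(1))\,\frac{\nu^2}{2\log N}\log\frac1{1-\ve}.
\]
\end{enumerate}
\end{theorem}

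\section{Implications}

\subsection{Trading Strategies}

Since $g_i=a_i^2/(2\gamma\nu_i^2\cosh^2\omega_i)$, the formula for $\beta$ extends the rule of \citet{treynor}. Squared appraisal ratios still add up, but each is divided by $\cosh^2\omega_i$.

As with one asset, each band is symmetric, here around $a_i/(\gamma\nu_i^2)$. But the hurdle rate depends on the spreads, so this midpoint is not the frictionless weight. For identical stocks with $\ve=1\%$, $\gamma=2$, and $N=5000$, equation \eqref{eq:Psi} gives $\omega\approx1.95$, and the band is about $[0.25/N,\,12.4/N]$. The cube-root expansion would give $(1\pm2.66)/N$, with a negative buy boundary.

\subsection{Liquidity Premium}

Equations \eqref{eq:gap} and \eqref{eq:band} can be read as an inverse demand curve. The abnormal return that corresponds to the average weight $m_i$ is
\[
\alpha_i=\rho+\gamma\nu_i^2m_i\,\frac{\sinh2\omega_i}{2\omega_i},\qquad\text{where}\quad\Psi(\omega_i)=\frac{\kappa_i}{\gamma m_i}.
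\]
For a position that is large relative to its spread, $\alpha_i-\rho$ is close to the frictionless value $\gamma\nu_i^2m_i$. For a small position it is close to $\kappa_i\nu_i^2/(2\log(\kappa_i/(\gamma m_i)))$, which barely depends on the weight.

Theorem \ref{th:apt} shows what this means for arbitrage pricing. Without costs, abnormal returns of order $N^{-1/2}$ across $N$ stocks can raise the equivalent safe rate by a constant. With fixed spreads, abnormal returns with $|\alpha_i|\le\vartheta p_i$ raise it by at most $O((\log N)^{-2})$ above the factor benchmark, even with leverage and short sales. The threshold is sharp if ample sets exist. Indeed, let $\alpha_i=sp_i$ for a constant $s\ge0$. Then the investor falls short of $R(b_*)$ by order $1/\log N$ if $s<1$, and beats it by at least this order if $s>1$.

\subsection{Trading Volume}

The turnover in Theorem \ref{th:sym} refers to one policy. The next result shows that it is forced by near-optimality, and so is the distribution of the weights. The \emph{myopic probability} $\hat P$ of a fully invested strategy is defined on $\mathcal F_T$ by
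\begin{equation}\label{eq:myopic}
\frac{d\hat P}{dP}=\mathcal E\Big((1-\gamma)\int_0^\cdot\sigma^\pi_t\cdot dZ_t\Big)_T,\qquad
\sigma^\pi=(b,\nu_1\pi^1,\dots,\nu_N\pi^N).
\end{equation}
It equals $P$ if $\gamma=1$.

\begin{theorem}\label{th:zipf}
Consider identical stocks, with $\nu$ and $\gamma\ge1$ fixed. Let $N\to\infty$ and $\ve=\ve_N\to0$. For each $N$, let $\varphi$ be a fully invested strategy with $\esr(\varphi)=\esr^f-o(\lip)$. Then, for every bounded continuous function $\chi$,
\begin{gather*}
\lim_{N\to\infty}\limsup_{T\to\infty}\bigg|\frac{2\omega}{\nu^2}\,\frac1T\hat E\int_0^T\sum_i\frac{S^i_t\,d\|\varphi^i\|_t}{Y_t}-1\bigg|=0,\\
\lim_{N\to\infty}\limsup_{T\to\infty}\bigg|\frac1T\hat E\int_0^T\sum_{i:\,\pi^i_t>0}\pi^i_t\,\chi\Big(\frac{\log(\pi^i_t/l)}{\log(u/l)}\Big)dt-\int_0^1\chi(s)\,ds\bigg|=0 .
\end{gather*}
\end{theorem}

Thus equal parts of the band, on a logarithmic scale, carry equal shares of wealth. In this sense the weights obey Zipf's law, although all stocks have the same characteristics.

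\subsection{Volume, Spreads, and the Number of Stocks}

The table evaluates the formulas of Theorem \ref{th:sym}.
\begin{center}
\begin{tabular}{c|cccccc}
$\kappa N/\gamma$&$0$&$0.18$&$1.7$&$28$&$2200$&$\infty$\\\hline
$\omega$&$0$&$0.5$&$1$&$2$&$4$&$\infty$\\
$u/l$&$1$&$2.7$&$7.4$&$55$&$3000$&$\infty$\\
$\sht/\nu^2$&$\infty$&$1$&$0.5$&$0.25$&$0.125$&$0$\\
$\Theta$&$3/4$&$0.74$&$0.72$&$0.66$&$0.58$&$1/2$
\end{tabular}
\end{center}
The term $1/2$ in $\Theta$ is the cost actually paid, and the remainder is the loss from imperfect diversification. The latter is one third of the total for narrow bands, and a vanishing share for wide ones. Because $1/2<\Theta<3/4$, the estimate \eqref{eq:34} asymptotically overstates the premium by at most one half, even where the expansion that produced it has broken down. Turnover is less robust. Once $\ve N$ is large, it falls only logarithmically with the spread, instead of like $\ve^{-1/3}$.

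\section{Heuristic Solution}

This section is informal, and the proofs do not rely on it.

\subsection{One Stock among Many}

If loadings are equal, factor shocks do not move the weights. A small weight $x$ then follows approximately $dx=\nu x\,dW$ between trades. Attach the multiplier $\rho$ to the budget constraint. The stock contributes $Q(x)=ax-\gamma\nu^2x^2/2$ to the equivalent safe rate, and each unit sold costs $\kappa$. In the no-trade region, the value $f$ of the position and its average gain $g$ satisfy
\[
\tfrac12\nu^2x^2f''(x)+Q(x)=g .
\]
Smooth pasting requires $f''=0$ at both boundaries, so $l$ and $u$ are the roots of $Q=g$. Across the band, $f'$ must fall by the spread:
\[
\kappa=\int_l^u\frac{\gamma(x-l)(u-x)}{x^2}\,dx .
\]
With $u/l=e^{2\omega}$, this is \eqref{eq:gap}. The reflected weight has a stationary density proportional to $x^{-2}$, which gives $m$ and $\tau$. The budget constraint then gives \eqref{eq:budget}.

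Two things are missing from this argument. Reflected weights never reach their boundaries at the same time, while a fully invested investor must match every sale with a purchase. In addition, long-run power utility depends on large deviations, so a law of large numbers is not enough.

\subsection{Fixed Spreads}

The average of $N$ independent copies of $e^{\nu W_t-\nu^2t/2}$ stays close to one until about $t=2\log N/\nu^2$, and collapses afterwards. An investor who pays the full spread once per such period therefore loses $\kappa\nu^2/(2\log N)$ per unit of time. To see that she cannot do better, value each position at a price that moves from the ask to the bid, linearly on a logarithmic scale, as its weight grows from $1/N$ to $1$. No trade increases this value, and its It\^o correction is the same rate $\kappa\nu^2/(2\log N)$.

\section{Conclusion}

For a diversified, fully invested portfolio of stocks with equal loadings, the problem with transaction costs has an explicit approximate solution. For identical stocks, the relevant parameter is the spread times the number of stocks, divided by risk aversion. The cube-root law and the constant $3/4$ describe its small values. Large values lead to a premium that is nearly linear in the spread, and that vanishes only logarithmically as the market grows. For fixed spreads, this last law extends to unconstrained investors in factor markets with an ample cross section.

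The policies found here are nearly optimal, not exactly optimal, and we do not claim that the exponent $1/3$ in the error is sharp. The joint limit of small spreads and many stocks with unequal loadings remains open.

\appendix
\section*{Appendix}

Except in the proofs of Propositions \ref{prop:upperapt} and \ref{prop:periodic}, $x\lesssim y$ means $x\le Cy$ with $C$ depending only on $\gamma$ and $M$, and $x\asymp y$ means $x\lesssim y\lesssim x$. The threshold $\delta_0$ is decreased finitely many times, depending only on $\gamma$ and $M$.

\section{Explicit Formulas and their Properties}

This section works under the assumptions of Theorem \ref{th:main}, and indices run over active stocks. Set
\[
t_i=\tanh\omega_i,\quad\Lambda_i=\kappa_i\tau_i,\quad\bar\lambda=\max_i\lambda_i,\quad\Gamma=\kb+\kb^{2/3}\ub^{1/3},\qquad\text{so that}\quad\delta\Lambda=\Gamma\ub .
\]
Define $Q_i(x)=a_ix-\gamma\nu_i^2x^2/2$ and $H_i(x)=\gamma[(x-l_i)(u_i-x)]^+$. From \eqref{eq:gap} and \eqref{eq:band}, we have $u_i/l_i=e^{2\omega_i}$, $\Psi(\omega_i)=\kappa_i/(\gamma m_i)$, and
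\begin{equation}\label{eq:id1}
Q_i(x)=g_i+\frac{\gamma\nu_i^2}2(x-l_i)(u_i-x),\qquad
\int_{l_i}^{u_i}\frac{H_i(x)}{x^2}dx=\frac{4a_i}{\nu_i^2}(\omega_i-t_i)=\kappa_i,\qquad
\frac{l_iu_i}{u_i-l_i}=\frac{m_i}{2\omega_i}.
\end{equation}
Hence $m_i/(2\omega_ix^2)$ is a probability density on $(l_i,u_i)$. Write $\xi_i$ for a variable with this density, and $E^0$ for its expectation. Then
\begin{equation}\label{eq:id2}
E^0[\xi_i]=m_i,\qquad E^0[\xi_i^2]=l_iu_i,\qquad E^0[Q_i(\xi_i)]=g_i+\Lambda_i .
\end{equation}
In particular $l_i\le m_i\le u_i$. We also use repeatedly that $t_i\le\omega_i$ and $t_i\le1-e^{-2\omega_i}\le2t_i$.

\begin{lemma}\label{lem:orders}
For any value of $\delta$:
\begin{enumerate}[a)]
\item $a_i\asymp u_i$, \ $\kappa_i\asymp u_i\omega_it_i^2$, \ and \ $\Lambda_i\asymp t_i\lambda_im_i\asymp\kappa_il_i/t_i$.
\item $\kb/t_i\lesssim\Gamma$ \ and \ $\bar\lambda^2\lesssim\delta\Lambda$.
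\item $\ub\le\ub/\sum_il_i\lesssim\delta$ \ and \ $\Lambda\lesssim\Gamma\lesssim\delta$.
\item If $\max_im_i\le M/N$, then $\delta\lesssim\kb+1/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Use $\omega-\tanh\omega\asymp\omega\tanh^2\omega$, together with $\Lambda_i\asymp\kappa_im_i/\omega_i$ and $m_i/(2\omega_i)=l_i/(1-e^{-2\omega_i})$.

b) The first bound is clear if $\omega_i\ge1$. Otherwise $\kb\asymp u_it_i^3$, so $\kb/t_i\asymp\kb^{2/3}u_i^{1/3}$. Next, $\lambda_i^2\asymp\kappa_iu_i/\omega_i\le\kb\ub/t_i\lesssim\Gamma\ub$.

c) By a) and b), $\Lambda\lesssim\Gamma\sum_il_i\le\Gamma$. Hence $\ub/\sum_il_i\lesssim\Gamma\ub/\Lambda=\delta$. Moreover, $l_i\asymp m_it_i^3u_i/\kappa_i\lesssim m_i\ub/\kb$. Summing gives $\kb\lesssim\ub/\sum_il_i\lesssim\delta$, and so $\Gamma\le2\kb+\ub\lesssim\delta$.

d) Let $j$ minimize $\omega_j$. The stocks with $m_i\ge1/(2N)$ have total weight at least $1/2$, and satisfy $\Psi(\omega_i)\le2M^2\Psi(\omega_j)$. Since $\Psi(\omega)/\omega$ increases, they have $\omega_i\le2M^2\omega_j$. Thus $\Lambda\gtrsim\kb/\omega_j$. By a), $\ub\asymp u_j\lesssim\kb/t_j^3$, so $\Gamma\lesssim\kb/t_j$ and $\delta\lesssim u_j\omega_j/t_j$. If $\omega_j\ge1$, this is $\lesssim\kb$ by a). Otherwise it is $\lesssim u_j\le e^2m_j\lesssim1/N$.
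\end{proof}

From now on $\delta\le\delta_0$, and $\eta=\delta^{1/3}\le1/4$. We replace reflection by a drift that acts in thin boundary layers. Let $\ell_i=\eta t_i$, and let $\phi(s)=s(2-s)$ on $[0,1]$ and $\phi(s)=1$ for $s\ge1$. For $|z|<\omega_i$, set
\[
\psi_i(z)=\phi\Big(\frac{\omega_i-|z|}{\ell_i}\Big)^2,\qquad v_i(z)=\frac{\nu_i^2}2\,\frac{\psi_i'(z)}{\psi_i(z)},
\]
and define
\begin{equation}\label{eq:ups}
d\Upsilon^i_t=\Big(v_i(\Upsilon^i_t)-\frac{\nu_i^2}2\Big)dt+\nu_i\,dW^i_t,\qquad X_i=r_i\sqrt{l_iu_i}\,e^{\Upsilon^i}.
\end{equation}
The drift is locally Lipschitz, and the scale density $e^z/\psi_i$ is not integrable at $\pm\omega_i$. Thus there is a unique strong solution, which never reaches the endpoints. Its invariant law $\mu_i$ has a density proportional to $e^{-z}\psi_i(z)$. The constant $r_i$ is chosen so that $X_i$ has mean $m_i$ under $\mu_i$.

We regard $X_i$ and $v_i$ as functions on the box $\prod_i(-\omega_i,\omega_i)$, equipped with $\mu=\bigotimes_i\mu_i$. Expectations $E_\mu$, variances, and norms $\|\cdot\|_q$ refer to this measure.

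\begin{lemma}\label{lem:one}
For every active stock:
\begin{enumerate}[a)]
\item $|r_i-1|\lesssim\eta t_i$. Thus $l_i/2\le X_i\le2u_i$ and $|X_i-m_i|+|Q_i'(X_i)|\lesssim\lambda_i$.
\item $E_\mu[X_i^2]\lesssim l_iu_i$, \ $\var X_i\lesssim\Lambda_i$, \ and \ $\var Q_i(X_i)\lesssim\lambda_i^2\Lambda_i$.
\item $E_\mu[Q_i(X_i)]\ge g_i+(1-C\eta)\Lambda_i$.
\item $E_\mu[X_iv_i^+]=E_\mu[X_iv_i^-]=(1+O(\eta))\tau_i$ \ and \ $\kb^2E_\mu[(X_iv_i)^2]\lesssim\eta^2\Lambda\Lambda_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index, and identify $\xi=\sqrt{lu}\,e^z$, so that $X=r_i\xi$ and $E_\mu[\,\cdot\,]=E^0[\,\cdot\,\psi]/E^0[\psi]$. Under $E^0$, the density of $z$ is $m/(2\omega\xi)\le1/t$. Therefore
\[
E^0[1_{\psi<1}]\le2\eta,\qquad E^0[\xi1_{\psi<1}]=m\ell/\omega\le\eta m,\qquad\tfrac12\le1-2\eta\le E^0[\psi]\le1 .
\]
Since $\xi$ and $m$ lie in $[l,u]$, we have $|\xi-m|\le t(\xi+m)$. It follows that
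\[
|E_\mu[\xi]-m|\le2E^0[|\xi-m|1_{\psi<1}]\le6\eta tm .
\]
This gives a), because $tu\asymp\lambda\asymp u-l$, and $|Q'|\le\lambda$ on $[l,u]$.

The first bound in b) follows from \eqref{eq:id2}. Next, $\var X\lesssim t^2E^0[(\xi+m)^2]\lesssim t^2um\asymp\Lambda_i$. The last bound holds because $Q$ is $C\lambda$-Lipschitz on the range of $X$.

For c), note that $|Q(X)-Q(\xi)|\lesssim\eta t\lambda\xi$. Also $0\le Q(\xi)-g\lesssim\lambda(\xi-l)\le2t\lambda\xi$. Hence
\[
E_\mu[Q(X)-g]\ge E^0[(Q(\xi)-g)1_{\psi=1}]-C\eta t\lambda m\ge\Lambda_i-C'\eta t\lambda m,
\]
and $t\lambda m\asymp\Lambda_i$.

For d), $\int(\psi')^\pm dz=1$ gives $E_\mu[Xv^\pm]=r_i\tau/E^0[\psi]$. The function $\psi'^2/\psi$ is at most $16/\ell^2$, and vanishes outside a set of length $2\ell$. Thus $E_\mu[(Xv)^2]\lesssim\tau u/\ell$. Finally, $\kb u/\ell\lesssim\Gamma\ub/\eta=\eta^2\Lambda$.
\end{proof}

\begin{lemma}\label{lem:sum}
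Let $X=\sum_iX_i$, $F=\sum_iX_iv_i$, and $J=\sum_i\kappa_iX_iv_i^-$. Then:
\begin{enumerate}[a)]
\item For each real $q$, $E_\mu[X^q]\asymp1$, with constants that also depend on $q$.
\item $\|X-1\|_4^2\lesssim\Lambda$, \ $\kb\|F\|_2\lesssim\eta\Lambda$, \ and \ $\|J\|_2\le\big\|\sum_i\kappa_iX_i|v_i|\big\|_2\lesssim\Lambda$.
\item $\big\|\big(J+\sum_i(g_i-Q_i(X_i))\big)^+\big\|_2\lesssim\eta\Lambda$.
\item $\var\zeta\le48\|\nabla\zeta\|_2^2$ for every function $\zeta$ that is $C^1$ on the closed box.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The $X_i$ are independent, lie in $[0,1]$, and have total mean one. Hence $E_\mu[e^X]\le e^{e-1}$. Let $\varsigma=\sum_iE_\mu[X_i^2]$. By Lemma \ref{lem:one}, $\varsigma\lesssim\sum_il_i\le2X$. For $s\ge0$ we have $E_\mu[e^{-sX}]\le e^{-s+s^2\varsigma/2}$, which gives $\mu(X\le1/2)\le e^{-1/(8\varsigma)}$. For $q>0$ it follows that $E_\mu[X^{-q}]\le2^q+(C/\varsigma)^qe^{-1/(8\varsigma)}$, which is bounded in $\varsigma$. The lower bounds follow from $E_\mu[X^q]E_\mu[X^{-q}]\ge1$.

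b) By independence, $\|X-1\|_4^4\lesssim\Lambda^2+\bar\lambda^2\Lambda\lesssim\Lambda^2$. The other bounds follow from Lemma \ref{lem:one} d), since $F$ has mean zero.

c) The sum has mean at most $C\eta\Lambda$, and variance $\lesssim\eta^2\Lambda^2+\bar\lambda^2\Lambda\lesssim\eta^2\Lambda^2$.

d) A log-concave law on the line with variance $s^2$ satisfies the Poincar\'e inequality with constant $12s^2$ \citep{bobkov}. Each $\mu_i$ is log-concave. Under $E^0$, the variable $z+\omega_i$ is a truncated standard exponential, so $\mu_i$ has variance at most $2E^0[(z+\omega_i)^2]\le4$. Poincar\'e inequalities pass to products with the same constant.
\end{proof}

\section{Shadow Prices and Verification}

\subsection{Construction of the Shadow Wealth}

This subsection applies to the general model. Let $y\in\mathbb R^{N+1}$ denote the positions at ask prices, and $\Xi(y)$ their liquidation value. Let $\mathcal C$ be either the solvency cone $\{\Xi\ge0\}$ or the nonnegative orthant. Take concave functions $f_0,\dots,f_N\in C^2(\mathbb R)$ with $f_i(0)=0$ and bounded first derivatives. Assume that, for some $c_0>0$, all $x\in\mathbb R^{N+1}$, and all $y\in\mathcal C$,
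\begin{equation}\label{eq:slopes}
f_0'\ge1,\qquad1-\ve_i\le\frac{f_i'(x_i)}{f_0'(x_0)}\le1\quad(i\ge1),\qquad\sum_{i=0}^Ny_if_i'(x_i)\ge c_0\sum_{i=0}^N|y_i| .
\end{equation}
For $y\in\mathcal C\setminus\{0\}$, the map $s\mapsto\sum_if_i(sy_i)$ vanishes at zero, and has slope at least $\max\{\Xi(y),c_0\sum_i|y_i|\}$. So the equation
\begin{equation}\label{eq:V}
\sum_{i=0}^Nf_i\big(y_i/V(y)\big)=1
\end{equation}
defines a unique \emph{shadow wealth} $V(y)>0$, and $V\ge\Xi$. By the implicit function theorem, $V$ is $C^2$. Put
\[
x_i=\frac{y_i}V,\quad D=\sum_{i=0}^Nx_if_i'(x_i),\quad\tp_i=\frac{x_if_i'(x_i)}D,\quad h_i=-\frac{x_i^2f_i''(x_i)}D\ge0,\quad\tilde b=\sum_{i=1}^N\tp_ib_i .
\]
Then $\partial_iV=f_i'(x_i)/D$, and $0<D\le1$ by concavity. The $\tp_i$ are the weights at the shadow prices $S^if_i'/f_0'$. They sum to one, and are bounded by \eqref{eq:slopes}. Let $\sigma_i\in\mathbb R^{K+N}$ be the volatility vector of asset $i$, with $\sigma_0=0$. Define $\tilde\sigma=\sum_i\tp_i\sigma_i$ and
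\[
G(y)=R(\tilde b)+\sum_{i=1}^N\Big(\alpha_i\tp_i-\frac\gamma2\nu_i^2\tp_i^2\Big)-\frac12\sum_{i=0}^Nh_i|\sigma_i-\tilde\sigma|^2 .
\]
Keeping only some coordinates of $\sigma_i-\tilde\sigma$, we obtain, for any real $\rho$ and $a_i=\alpha_i-\rho$,
\begin{equation}\label{eq:G}
G\le R(\tilde b)+\rho-\rho\tp_0-\frac{h_0}2|\tilde b|^2+\sum_{i=1}^N\Big(a_i\tp_i-\frac\gamma2\nu_i^2\tp_i^2-\frac{\nu_i^2}2h_i(1-\tp_i)^2\Big).
\end{equation}

\begin{lemma}\label{lem:ver}
If the positions of a strategy stay in $\mathcal C\setminus\{0\}$, then
\begin{equation}\label{eq:logV}
\log V_T=\log V_{0-}+\int_0^T\Big(G+\frac{\gamma-1}2|\tilde\sigma|^2\Big)dt+\int_0^T\tilde\sigma\cdot dZ-A_T,
\end{equation}
where $A$ is nondecreasing and $A_{0-}=0$. Every strategy with positions in $\mathcal C$ satisfies
\[
\esr_T(\varphi)\le\sup G+\frac1T\log\sup f_0' .
\]
For fully invested strategies, the supremum of $G$ may be restricted to $y_0=0$.
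\end{lemma}

\begin{proof}
In It\^o's formula for $V$, trading contributes $D^{-1}\sum_{i\ge0}f_i'S^id\varphi^i$. By \eqref{eq:sf} and \eqref{eq:slopes}, this equals
\begin{equation}\label{eq:slack}
-\frac1D\sum_{i=1}^N\Big((f_0'-f_i')S^id\varphi^{i\uparrow}+\big(f_i'-(1-\ve_i)f_0'\big)S^id\varphi^{i\downarrow}\Big)\le0 .
\end{equation}
For a jump, integrate this expression along the segment that joins the positions before and after it. The segment stays in the convex set $\mathcal C\setminus\{0\}$.

The other terms have the form $dV/V=\tilde\mu\,dt+\tilde\sigma\cdot dZ$, and $\tilde\mu$ can be computed in the absence of trading. If $\bar\mu_i$ is the expected return of asset $i$, then
\[
dx_i/x_i=\big(\bar\mu_i-\tilde\mu-(\sigma_i-\tilde\sigma)\cdot\tilde\sigma\big)dt+(\sigma_i-\tilde\sigma)\cdot dZ .
\]
By \eqref{eq:V}, the drift of $\sum_if_i(x_i)$ vanishes. Thus $\tilde\mu=\sum_i\tp_i\bar\mu_i-\frac12\sum_ih_i|\sigma_i-\tilde\sigma|^2=G+\frac\gamma2|\tilde\sigma|^2$, which proves \eqref{eq:logV}.

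Since $\tilde\sigma$ is bounded, $\exp(\int_0^T\tilde\sigma\cdot dZ+\frac{\gamma-1}2\int_0^T|\tilde\sigma|^2dt)$ has certainty equivalent one. The bound now follows from $\Xi_T\le V_T$ and $V_{0-}\le\sup f_0'$. If the positions can vanish, add $\iota>0$ shares of the first stock to the endowment, hold them forever, and let $\iota\downarrow0$.
\end{proof}

\subsection{Upper Bounds}

\begin{proposition}\label{prop:upper}
Under the assumptions of Theorem \ref{th:main}, every fully invested strategy satisfies $\esr_T(\varphi)\le R(b)+\beta+C\delta\Lambda$.
\end{proposition}

\begin{proof}
For inactive stocks, define $Q_i$ by the same formula and set $H_i=0$. Let $\mathcal C$ be the orthant, and take
\[
f_0'=1,\qquad f_i'=e^{-k_i},\qquad k_i(x)=\int_0^x\frac{H_i(s)}{s^2}ds .
\]
By \eqref{eq:id1}, $0\le k_i\le\kappa_i$, so \eqref{eq:slopes} holds. The function $d_i=g_i+\nu_i^2H_i/2-Q_i$ is nonnegative on $[0,\infty)$. For active stocks, it equals $\frac{\gamma\nu_i^2}2[(x-l_i)(x-u_i)]^+$.

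Let $y_0=0$. Then $1\le\sum_ix_i\le e^{\kb}$ and $e^{-\kb}\le D\le1$. Hence $q_i=f_i'(x_i)/D$ satisfies $|q_i-1|\lesssim\kb$, and we have $\tp_i=q_ix_i$ and $h_i=q_iH_i(x_i)$. The function $H_i$ is $C\lambda_i$-Lipschitz, vanishes at zero, and is at most $C\lambda_i^2$. Therefore
\[
h_i(1-\tp_i)^2\ge H_i(\tp_i)-C\big(\kb\lambda_ix_i+\lambda_i^2\tp_i\big).
\]
The errors sum to $O(\kb\bar\lambda+\bar\lambda^2)$, which is $O(\delta\Lambda)$ by Lemma \ref{lem:orders}. Thus \eqref{eq:G} gives
\begin{equation}\label{eq:deficit}
G\le R(b)+\beta+C\delta\Lambda-\sum_id_i(\tp_i),
\end{equation}
and Lemma \ref{lem:ver} applies.
\end{proof}

\begin{proposition}\label{prop:upperapt}
Theorem \ref{th:apt} i) holds. If $b_i=b$ for all $i$, it also holds with $\esr^f$ and $R(b)$ in place of $\esr^a$ and $R(b_*)$, even for $\theta=0$.
\end{proposition}

\begin{proof}
Here constants are independent of $N$, and $\mathcal C$ is the solvency cone. Put $a_i=\alpha_i-\rho_N$, and fix $c>0$ with $4c\le(1-\vartheta)\kappa_i$ for all $i$ and $N$. Fix $f_0$ with $1<f_0'<e^c$ and $f_0''<0$ everywhere. Take $f_i'=e^{-c-k_i}$, where $k_i$ is nondecreasing, $C^1$, and has values in $[0,\kappa_i-3c]$. Then $e^c(1-\ve_i)\le f_i'/f_0'\le e^{-c}$. For $y\in\mathcal C$, this gives
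\[
\sum_{i\ge0}y_if_i'\ge\Xi(y)+\sum_{i\ge1}\big((e^c-1)(1-\ve_i)y_i^++(1-e^{-c})y_i^-\big).
\]
As $|y_0|\le\Xi(y)+\sum_{i\ge1}|y_i|$, condition \eqref{eq:slopes} holds with a constant $c_0$ that is independent of $N$ and of the $k_i$. From $c_0\sum_i|x_i|\le D\le1\le e^c\sum_i|x_i|$, we obtain
\[
\sum_i|x_i|\le1/c_0,\qquad D\asymp1,\qquad|\tp_i|\asymp|x_i|,\qquad h_0\asymp\tp_0^2\lesssim1 .
\]

Now choose $k_i$ such that
\begin{equation}\label{eq:k}
k_i'(x)\ge\frac{\vartheta\kappa_i}{|x|\log N}\qquad\text{whenever}\quad a_ix>0\quad\text{and}\quad\frac1{N\log N}\le|x|\le\frac1{c_0}.
\end{equation}
This is possible for large $N$, because the integral of the right-hand side over this interval is $\vartheta\kappa_i+o(1)<\kappa_i-3c$.

Consider the $i$-th summand in \eqref{eq:G}. If $x_i$ lies in the interval in \eqref{eq:k}, then $\nu_i^2h_i/2\ge\vartheta p_i|\tp_i|$. The summand is then at most $(2p_i-\gamma\nu_i^2/2)\tp_i^2$, which is nonpositive for large $N$. It is also nonpositive if $a_ix_i\le0$. The remaining summands are each $\lesssim p_i/(N\log N)$, and so contribute $O((\log N)^{-2})$ in total.

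For the safe position, use $R(\tilde b)=R(b_*)-\frac\gamma2|\tilde b-b_*|^2$ and $b_*\ne0$:
\[
\frac\gamma2|\tilde b-b_*|^2+\frac{h_0}2|\tilde b|^2\ge\frac{\gamma h_0}{2(\gamma+h_0)}|b_*|^2\gtrsim\tp_0^2 .
\]
Hence $R(\tilde b)-\rho_N\tp_0-h_0|\tilde b|^2/2\le R(b_*)+C\rho_N^2$, and Lemma \ref{lem:ver} gives the claim. If $b_i=b$ and $y_0=0$, then $\tilde b=b$ and $\tp_0=h_0=0$, so this last step is not needed.
\end{proof}

\subsection{Construction and Performance of the Policies}

Return to the setting of Theorem \ref{th:main}, with indices running over active stocks. Let $\pi_i=X_i/X$. Define trading rates $w_i=\varrho+v_i-a_i$, where the function $\varrho$ on the box is the unique solution of
\begin{equation}\label{eq:match}
\sum_i\pi_i\big(w_i^+-(1-\ve_i)w_i^-\big)=0 .
\end{equation}
The left-hand side increases in $\varrho$ with slope at least $e^{-\kb}$, so $\varrho$ is well defined and continuous. Draw $\Upsilon_0$ from the probability $\hat\mu$ proportional to $X^{2(1-\gamma)}\mu$, and set
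\[
\varphi^{*i}_t=\frac{\pi_i(\Upsilon_0)}{S^i_0}\exp\int_0^tw_i(\Upsilon_s)\,ds .
\]
This strategy spends the initial cash at time zero, and is self-financing afterwards by \eqref{eq:match}. The differential
\[
d\log(\varphi^{*i}S^i/X_i)=(r+b\cdot\theta-|b|^2/2+\rho+\varrho)\,dt+b\cdot dB
\]
does not depend on $i$, so the weights of $\varphi^*$ are indeed $\pi_i(\Upsilon_t)$. Its wealth satisfies
\begin{equation}\label{eq:wealth}
\frac{dY}Y=\sum_i\pi_i\frac{dS^i}{S^i}-\tc\,dt,\qquad Y_0=1,\qquad\tc=\sum_i\ve_i\pi_iw_i^-=-\sum_i\pi_iw_i .
\end{equation}
The last equality gives $\varrho=\sum_j\pi_ja_j-F/X-\tc$. Consequently,
\begin{equation}\label{eq:tc}
|w_i-v_i|\le C\ub+\frac{|F|}X+\tc,\qquad\text{and hence}\qquad(1-\kb)\tc\le\frac{J+\kb|F|}X+C\kb\ub .
\end{equation}
The local shortfall of the policy is $\Delta=\big(\tc+\sum_i(g_i-Q_i(\pi_i))\big)^+$. The next lemma shows that it is small on average, and also as a quadratic form.

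\begin{lemma}\label{lem:short}
We have $\max_i\pi_i\lesssim\delta$ and $\int\Delta\,d\hat\mu\lesssim\eta\Lambda$. Moreover, for every $\zeta$ that is $C^1$ on the closed box,
\[
E_\mu[\Delta\zeta^2]\lesssim\delta\big(\|\zeta\|_2^2+\|\nabla\zeta\|_2^2\big).
\]
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:one} a) and \ref{lem:orders} c), $\pi_i\le4\ub/\sum_jl_j\lesssim\delta$. Since $\pi_i-X_i=\pi_i(1-X)$,
\[
\sum_iQ_i(\pi_i)=\sum_iQ_i(X_i)+(1-X)\sum_i\pi_iQ_i'(X_i)-\frac\gamma2(1-X)^2\sum_i\nu_i^2\pi_i^2 .
\]
Together with \eqref{eq:tc}, this yields
\[
\Delta\lesssim\Big(J+\sum_i(g_i-Q_i(X_i))\Big)^++\bar\lambda|1-X|+\delta(1-X)^2+\frac{(|1-X|+\kb)J+\kb|F|}X+\kb\ub .
\]
Multiply by $X^{2(1-\gamma)}$, and apply H\"older's inequality and Lemma \ref{lem:sum}. By Lemma \ref{lem:orders},
\[
\int\Delta\,d\hat\mu\lesssim\eta\Lambda+\bar\lambda\sqrt\Lambda+\delta\Lambda+(\sqrt\Lambda+\kb)\Lambda\lesssim\eta\Lambda .
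\]

For the last claim, note that $\sum_ig_i=\frac\gamma2\sum_i\nu_i^2l_iu_i\lesssim\delta$ and $\sum_iQ_i(\pi_i)\ge-C\delta$. So \eqref{eq:tc} gives $\Delta\lesssim\delta+\kb\sum_i\pi_i|v_i|$. The drift $v_i$ vanishes for $|z_i|\le\omega_i/2$ and has the sign of $-z_i$, whence $|v_i|\le-2z_iv_i/\omega_i$. Integrate by parts in $z_i$ against the density $e^{-z_i}\psi_i$, which vanishes at both endpoints. For a nonnegative $C^1$ function $\Phi$, we get
\[
E_\mu[|v_i|\Phi]\le\frac{\nu_i^2}{\omega_i}E_\mu\big[(1-z_i)\Phi+z_i\partial_i\Phi\big]\lesssim E_\mu\big[\Phi/t_i+|\partial_i\Phi|\big].
\]
Take $\Phi=\pi_i\zeta^2$. Since $\partial_i\pi_i=\pi_i(1-\pi_i)$, we have $|\partial_i\Phi|\le2\pi_i\zeta^2+(\partial_i\zeta)^2$. Summing over $i$ and using $\kb/t_i\lesssim\delta$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:lower}
For every $T>0$, $\esr_T(\varphi^*)\ge R(b)+\beta-C\eta\Lambda-\kb/T$.
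\end{proposition}

\begin{proof}
Let $\hat P$ be the myopic probability \eqref{eq:myopic} of $\varphi^*$. By \eqref{eq:wealth}, $\ce(Y_T)$ equals the certainty equivalent under $\hat P$ of
\[
\exp\int_0^T\Big(R(b)+\rho+\sum_iQ_i(\pi_i)-\tc\Big)dt\ \ge\ \exp\Big((R(b)+\beta)T-\int_0^T\Delta(\Upsilon_t)\,dt\Big).
\]
The power mean of order $1-\gamma$ dominates that of order $-\gamma$, and $\Xi_T\ge e^{-\kb}Y_T$. Hence
\begin{equation}\label{eq:fk}
\esr_T(\varphi^*)\ge R(b)+\beta-\frac\kb T-\frac1{\gamma T}\log\hat E\Big[e^{\gamma\int_0^T\Delta(\Upsilon_t)dt}\Big].
\end{equation}

Under $\hat P$, the process $\Upsilon^i$ has the additional drift $(1-\gamma)\nu_i^2\pi_i=\frac12\nu_i^2\partial_i\log X^{2(1-\gamma)}$. Thus $\Upsilon$ is reversible with respect to its initial law $\hat\mu=\Phi_0^2\mu$, where $\Phi_0=X^{1-\gamma}/\|X^{1-\gamma}\|_2$. Its Dirichlet form, evaluated at $\Phi/\Phi_0$, is
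\[
\mathcal D(\Phi)=\frac12\sum_i\nu_i^2E_\mu\big[(\partial_i\Phi-(1-\gamma)\pi_i\Phi)^2\big].
\]
The Rayleigh--Ritz bound gives
\begin{equation}\label{eq:rr}
\frac1T\log\hat E\Big[e^{\gamma\int_0^T\Delta(\Upsilon_t)dt}\Big]\le\sup\big\{\gamma E_\mu[\Delta\Phi^2]-\mathcal D(\Phi):\ \Phi\in C^1_c,\ \|\Phi\|_2=1\big\}.
\end{equation}
Indeed, kill $\Upsilon$ when it leaves a compact sub-box. The Feynman--Kac semigroup is then self-adjoint in $L^2(\hat\mu)$, and the spectrum of its generator lies below this supremum. Apply the semigroup to the constant one, and let the sub-boxes increase.

Given $\Phi$ as in \eqref{eq:rr}, write $\Phi=s\Phi_0+\zeta$ with $s=E_\mu[\Phi]/E_\mu[\Phi_0]$. Then $E_\mu[\zeta]=0$, and $|s|\lesssim1$ by Lemma \ref{lem:sum} a). We have $\partial_i\Phi_0=(1-\gamma)\pi_i\Phi_0$ and $\sum_i\pi_i^2\lesssim\delta$. By Lemma \ref{lem:sum} d), it follows for small $\delta_0$ that
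\[
\mathcal D(\Phi)=\mathcal D(\zeta)\ge\frac{\|\nabla\zeta\|_2^2}{4M^2}-C\delta\|\zeta\|_2^2\gtrsim\|\zeta\|_2^2+\|\nabla\zeta\|_2^2 .
\]
Lemma \ref{lem:short} now gives $2\gamma E_\mu[\Delta\zeta^2]\le\mathcal D(\Phi)$, again for small $\delta_0$. Therefore
\[
\gamma E_\mu[\Delta\Phi^2]-\mathcal D(\Phi)\le2\gamma s^2\int\Delta\,d\hat\mu\lesssim\eta\Lambda .
\]
Insert this in \eqref{eq:rr} and \eqref{eq:fk}.
\end{proof}

For fixed spreads, periodic rebalancing is enough at the leading order.

\begin{proposition}\label{prop:periodic}
Theorem \ref{th:apt} ii) holds. If $b_i=b$ for all $i$, it also holds with $I_N=\{1,\dots,N\}$ and $R(b)$ in place of $R(b_*)$, even for $\theta=0$.
\end{proposition}

\begin{proof}
Fix $\vartheta\in(0,1)$; constants may depend on it, but not on $N$. By the pigeonhole principle, there is $I\subset I_N$ with $n=|I|\gtrsim|I_N|$, on which $\kappa_i$ and $\nu_i^2$ vary by a factor of at most $1+\vartheta$. Let $\kappa$ and $\nu$ be the maxima of $\kappa_i$ and $\nu_i$ on $I$, and let $j$ minimize $\alpha_j$ on $I$. Rebalance to equal weights in $I$ at the multiples of $T_n=2(1-\vartheta)\log n/\nu^2$. Each rebalancing keeps at least the fraction $e^{-\kappa}$ of wealth.

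Put $d=\max_I|b_i-b_*|$ and $\hat B_t=B_t+(\theta-b_*)t$. Over the first period, wealth is multiplied by at least $e^{\alpha_jT_n}\Pi_1\Pi_2\Pi_3$, where
\[
\Pi_1=e^{(r+b_*\cdot\theta-|b_*|^2/2)T_n+b_*\cdot B_{T_n}},\quad
\Pi_2=e^{-d|\hat B_{T_n}|-d^2T_n/2},\quad
\Pi_3=\frac1n\sum_{i\in I}e^{\nu_iW^i_{T_n}-\nu_i^2T_n/2}.
\]
Under the probability with density proportional to $\Pi_1^{1-\gamma}$, the process $\hat B$ is a Brownian motion on $[0,T_n]$. Since $d^2T_n\to0$, it follows that $\log\ce(\Pi_1\Pi_2)=R(b_*)T_n+o(1)$.

We claim that $\ce(\Pi_3)\to1$. Independent centered variables satisfy $E|\sum_i\zeta_i|^q\le2\sum_iE|\zeta_i|^q$ for $1\le q\le2$ \citep{vbe}. With $q=1+\vartheta$, this gives
\[
E|\Pi_3-1|^q\lesssim n^{1-q}e^{q(q-1)\nu^2T_n/2}=n^{-\vartheta^3}.
\]
It remains to bound the negative moments, which yields uniform integrability. For $k>0$, Jensen's inequality gives $E[\Pi_3^{-2k}]\le n^{2k(2k+1)}$. Split $I$ into a fixed number $L$ of groups, each of size at least $n/(2L)$. If $\Pi_3\le1/(4L)$, then every group has an average of at most $1/2$. By independence, and the preceding estimate applied to each group, this has probability $O(n^{-L\vartheta^3})$. For $L$ large enough, the Cauchy--Schwarz inequality shows that $E[\Pi_3^{-k}]\le(4L)^k+o(1)$. This proves the claim.

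Certainty equivalents multiply across independent factors, hence across periods. The last incomplete period and the final liquidation do not affect the long-run rate. Therefore
\[
\esr^f\ge R(b_*)+\alpha_j-\frac{\kappa+o(1)}{T_n}\ge R(b_*)+\alpha_j-\frac{(1+\vartheta)^2+o(1)}{1-\vartheta}\,p_j .
\]
Let $\vartheta\downarrow0$. If $b_i=b$, use $b$ instead of $b_*$ in $\Pi_1$, and take $\Pi_2=1$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{th:main}]
Propositions \ref{prop:upper} and \ref{prop:lower} give v), and hence i). Item iii) follows from them and Lemma \ref{lem:one} a). For ii), choose $\pi_i=m_i$ in the maximum. By concavity and \eqref{eq:id2}, the maximum is at least $\rho+\sum_iQ_i(m_i)\ge\beta+\Lambda$. Thus v) gives $\lip\ge(1-C\delta)\Lambda\ge\Lambda/2$. Item iv) is Lemma \ref{lem:volume} below, and the final claim is Lemma \ref{lem:orders} d).
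\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sym}]
Here $\rho=-a$, $Nm=1$, $\Lambda=\kappa\nu^2/(4\omega)$, and $lu=m^2\sinh^2\omega/\omega^2$. By \eqref{eq:id2}, $-\beta=\Lambda+\gamma\nu^2Nlu/2$. The frictionless rate is $R(b)-\gamma\nu^2/(2N)$, and \eqref{eq:Psi} gives
\[
-\beta-\frac{\gamma\nu^2}{2N}=\Lambda+\frac{\gamma\nu^2}{2N}\Big(\frac{\sinh^2\omega}{\omega^2}-1\Big)=2\Theta(\omega)\Lambda .
\]
Clearly $\Theta>1/2$, $\Theta(0+)=3/4$, and $\Theta(\infty)=1/2$. With $y=2\omega$, the bound $\Theta<3/4$ reads $4(\cosh y-1)<y^2+y\sinh y$, which follows by comparing power series. Since $\delta\lesssim\kappa+1/N$, Theorem \ref{th:main} gives the two expansions in i). They imply \eqref{eq:theta}, because $\Theta$ is uniformly continuous as a function of $\log\omega$.

For ii), it suffices to consider sequences along which $\ve$ converges. If the limit is zero, use i). Otherwise, apply the second parts of Propositions \ref{prop:upperapt} and \ref{prop:periodic}, with $\rho_N=-\vartheta p_1$ and $\vartheta\uparrow1$. They give $\lip\sim\kappa\nu^2/(2\log N)$. This is the claim, as $2\omega\sim\log N$ and $\Theta(\omega)\to1/2$. Finally, iii) follows from $\Psi(\omega)\sim4\omega^3/3$ at zero and $\Psi(\omega)\sim e^{2\omega}$ at infinity.
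\end{proof}

\begin{proof}[Proof of Theorem \ref{th:apt}]
Items i) and ii) are Propositions \ref{prop:upperapt} and \ref{prop:periodic}. The lower bounds in iii) follow from ii). For the upper bounds, apply i) with $\vartheta$ close to one. Take $\rho_N=(1-\vartheta)\max_ip_i$ in the first case and $\rho_N=-\vartheta p_1$ in the second, and let $\vartheta\uparrow1$.
\end{proof}

\section{Trading Volume}

\begin{lemma}\label{lem:volume}
Theorem \ref{th:main} iv) holds.
\end{lemma}

\begin{proof}
Under $P$, the nondegenerate diffusion $\Upsilon$ is ergodic with invariant law $\mu$, and its initial law is equivalent to $\mu$. Hence $\bar\pi_i=E_\mu[\pi_i]$ and $\wet_i=E_\mu[\pi_i|w_i|]$ almost surely. First,
\[
\sum_i|\bar\pi_i-m_i|\le E_\mu|1-X|\lesssim\sqrt\Lambda\lesssim\sqrt\delta .
\]
Next, \eqref{eq:tc} and Lemma \ref{lem:sum} give $E_\mu[\tc]\lesssim\Lambda$, and
\[
\sum_i\kappa_iE_\mu\big|\pi_i|w_i|-X_i|v_i|\big|\le\kb E_\mu\Big[C\ub+\frac{|F|}X+\tc\Big]+E_\mu\Big[\frac{|1-X|}X\sum_i\kappa_iX_i|v_i|\Big]\lesssim\eta\Lambda .
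\]
Lemma \ref{lem:one} d) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:zipf}]
Write $\langle\Phi\rangle=T^{-1}\hat E\int_0^T\Phi_t\,dt$ and $s(x)=\log(x/l)/(2\omega)$, and put $s_i=s(\pi^i)$. Limits and $o(\cdot)$ terms are understood by letting first $T\to\infty$, in the sense of $\limsup$, and then $N\to\infty$. By Lemma \ref{lem:orders} and Theorem \ref{th:sym},
\[
\delta\to0,\qquad\lip\asymp\Lambda\asymp\kappa/\omega\asymp t\lambda,\qquad(1+\omega)(u+\Lambda)\lesssim\delta .
\]
Use the shadow wealth of Proposition \ref{prop:upper}. Wealth never vanishes, since $\gamma\ge1$ and $\esr(\varphi)>-\infty$. The quantities $\pi^i$, $x_i$, and $\tp_i$ agree up to a factor $e^{\pm\kappa}$, so their images under $s$ differ by at most $\kappa/\omega\to0$. Also, $d(x)\gtrsim x^2$ for $x\ge2u$, which gives
\begin{equation}\label{eq:herf}
\sum_i\tp_i^2\lesssim u+\sum_id(\tp_i).
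\end{equation}

\emph{Step 1: the slack is small.} For $\gamma>1$, Jensen's inequality gives $\log\ce(V_T)\le\hat E[\log V_T]+\hat E[\log(d\hat P/dP)]/(\gamma-1)$. By \eqref{eq:logV} and Girsanov's theorem,
\[
\esr_T(\varphi)\le\Big\langle G+\frac{\gamma-1}2|\tilde\sigma-\sigma^\pi|^2\Big\rangle-\frac{\hat E[A_T]}T,
\]
which also holds for $\gamma=1$. Now $|\tilde\sigma-\sigma^\pi|^2\lesssim\kappa^2\sum_i\tp_i^2$ and $\kappa u\le\delta\Lambda$. Thus \eqref{eq:deficit}, \eqref{eq:herf}, and near-optimality imply
\begin{equation}\label{eq:small}
\Big\langle\sum_id(\tp_i)\Big\rangle+\frac{\hat E[A_T]}T=o(\Lambda),\qquad\text{and hence}\qquad(1+\omega)\Big\langle\sum_i(\pi^i)^2\Big\rangle\to0 .
\end{equation}

\emph{Step 2: wealth stays in the band.} Fix $\vartheta\in(0,1)$. If $s(x)\notin[-\vartheta,1+\vartheta]$, then the distance from $x$ to $[l,u]$ is at least $(1-e^{-2\omega\vartheta})x\ge\vartheta tx$. So $d(x)\gtrsim\vartheta t\lambda x\asymp\vartheta\Lambda x$. By \eqref{eq:small}, for every $\vartheta$,
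\begin{equation}\label{eq:inband}
\Big\langle\sum_i\pi^i1_{\{s_i\notin[-\vartheta,1+\vartheta]\}}\Big\rangle\to0 .
\end{equation}

\emph{Step 3: trades occur at the boundaries.} For $t>0$, let $dL^i=S^id\varphi^{i\uparrow}/Y$ and $dU^i=S^id\varphi^{i\downarrow}/Y$, with sums $L$ and $U$. Then $dL=(1-\ve)dU$. As in Lemma \ref{lem:ver}, each jump is traversed linearly, and integrands are evaluated along the way. This changes turnover by a factor $1+O(\ve)$ only. Note that $\hat E[U_T]<\infty$ for large $T$, because trading reduces $\log Y$ by $\ve U$, while $Y\ge V$ and $\hat E[\log V_T]>-\infty$. Since $Y/(VD)\ge1$, \eqref{eq:slack} gives
\[
dA\gtrsim\sum_i\big(k(x_i)\,dL^i+(\kappa-k(x_i))\,dU^i\big).
\]
On the band, $xk'(x)=\gamma(l+u-x-lu/x)$ is nonnegative and concave in $\log x$. Hence $k(x)\ge\vartheta^2\kappa$ if $s(x)\ge\vartheta$, and $\kappa-k(x)\ge\vartheta^2\kappa$ if $s(x)\le1-\vartheta$. By \eqref{eq:small}, for every $\vartheta$,
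\begin{equation}\label{eq:trades}
\frac1T\hat E\int_0^T\sum_i\big(1_{\{s_i\ge\vartheta\}}dL^i+1_{\{s_i\le1-\vartheta\}}dU^i\big)=o(1/\omega).
\end{equation}

\emph{Step 4: a balance equation.} Let $\chi\ge0$ be continuous with compact support. Define $\chi_1(s)=\int_{-\infty}^s\chi$ and $\Phi(x)=\int_0^x\chi_1(s(y))\,dy$, so that $x^2\Phi''(x)=x\chi(s(x))/(2\omega)$. With $\hat P$-Brownian motions $\hat W^j$, the weights follow
\[
d\pi^i=\nu\pi^i\Big(d\hat W^i-\sum_j\pi^jd\hat W^j\Big)-\gamma\nu^2\pi^i\Big(\pi^i-\sum_j(\pi^j)^2\Big)dt+dL^i-dU^i+\ve\pi^idU .
\]
Apply It\^o's formula to the bounded process $\sum_i\Phi(\pi^i)$, take expectations, and multiply by $4\omega/(\nu^2T)$. The drift terms that are at least quadratic in the weights are $o(1)$ by \eqref{eq:small}. With $\hat\tau=4\omega\hat E[U_T]/(\nu^2T)$, we obtain
\begin{equation}\label{eq:balance}
\Big\langle\sum_i\pi^i\chi(s_i)\Big\rangle=\frac{4\omega}{\nu^2T}\hat E\int_0^T\sum_i\chi_1(s_i)(dU^i-dL^i)+O(\ve\hat\tau)+o(1).
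\end{equation}

The first term on the right is at most $\hat\tau\int\chi$. Choose $\chi=1$ on $[-\vartheta,1+\vartheta]$, with $\int\chi\le1+3\vartheta$. Then \eqref{eq:inband} gives $\hat\tau\ge1-o(1)$, as $\vartheta$ is arbitrary. If instead $\chi$ is supported in $(0,1)$, then \eqref{eq:trades} turns \eqref{eq:balance} into
\[
\Big\langle\sum_i\pi^i\chi(s_i)\Big\rangle=\hat\tau\Big(\int\chi+O(\ve)\Big)+o(1).
\]
Choosing $\chi\le1$ with integral close to one gives $\hat\tau\le1+o(1)$. Thus $\hat\tau\to1$. Since $L+U=(2-\ve)U$, this is the first claim. The last display now gives the second claim for all $\chi$ with compact support in $(0,1)$. Both sides are integrals against probability measures, so the claim extends to bounded continuous $\chi$.
\end{proof}

\end{document}
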